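# Universal Approximation and Singular Occupation Measures for a Class of Cascade Wavelet Identifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive observer of Bin and Marconi can learn an unknown nonlinearity through a chain of least-squares stages, one per wavelet scale, each fitted to the residual of the coarser ones. We ask whether the residual vanishes as stages are added. We work in the long-memory limit, with noise-free data and compactly supported Lipschitz biorthogonal wavelets, in any dimension. If the regularization is positive definite and the stages are uniformly conditioned relative to the local mass of the data, then every model is learned in mean square *if and only if the occupation measure of the data is singular*. An arbitrarily small self-tuned regularization meets these hypotheses for every measure. If instead the measure dominates a multiple of Lebesgue measure on a ball, then under any regularization, including none, some models are never learned, unless the wavelets are orthogonal and the measure is uniform on that ball. For the cubic oscillator originally used to illustrate the identifier, sampled nonresonantly, the error has a positive floor. The floor disappears when an irrelevant variable is added to the regressors.

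**Index Terms.** Adaptive Observers, Identification for Control, Least Squares, Wavelets, Kaczmarz Algorithm

## I. Introduction

### A. Problem Description and Literature Overview

Consider the plant

$$\dot x_1=x_2,\quad\dots,\quad\dot x_{n-1}=x_n,\quad \dot x_n=\phi(x),\qquad y=x_1, \tag{1}$$

with $\phi:\mathbb R^n\to\mathbb R$ locally Lipschitz and unknown. Bin and Marconi [1] estimate $x$ and $\phi$ by coupling a high-gain observer with an identifier, and they bound the estimation error in terms of the identifier's prediction error. Their black-box identifier is a cascade. The first stage fits scaling functions, and each later stage fits the wavelets of one scale to the current residual. Stages can thus be added without disturbing the earlier ones.

In [1, Sec. IV-B and Remark 6] the cascade is interpreted as a universal approximator, reproducing a single least-squares fit at the finest scale. However, each fit takes place in $L^2(m)$, where $m$ is the occupation measure of the trajectory, and different scales need not be orthogonal there. A coarse stage may therefore select wrong coefficients, which are never revised. *For which measures $m$ can the finer stages repair these errors?*

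Residual correction is well understood for kernel methods [2]–[4], where each level can approximate the residual on its own. Wavelets have vanishing moments, and one level need not reduce the residual at all. The coarse-to-fine scheme of [5] avoids the issue by computing a new fit of the data at each stage.

The closest results concern the Kaczmarz algorithm. Kwapień and Mycielski [6] proved that one pass of projections along $1,e^{2\pi\mathrm ix},e^{4\pi\mathrm ix},\dots$ recovers every element of $L^2(m)$ exactly when the probability measure $m$ on the circle is singular or uniform; see also [7], [8]. Jeong et al. [9] showed that with a relaxation parameter different from one, only the singular case remains. These proofs rest on stationarity and inner functions. The multivariable Fourier results of [10] require the stronger property of slice-singularity. For general sequences of projections, [10], [11] give energy identities and abstract criteria, which do not decide the wavelet case.

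### B. Objectives, Results and Organization of the Paper

Our goal is a counterpart of the Kwapień–Mycielski dichotomy for the cascade. Under a uniform conditioning assumption, we show that the residuals converge and that their limit vanishes on the singular part of $m$. On the absolutely continuous part, the fine stages are asymptotically inactive. A second theorem, which needs no conditioning assumption, shows that failure on well-spread data also occurs without regularization.

Section II describes the identifier and its long-memory limit. Section III states the two theorems. Section IV gives designs for dissipative plants and for data on manifolds. Section V treats the first example of [1]. Proofs are in the Appendix.

### C. Contribution of the Paper

To our knowledge, this is the first dichotomy of this kind for wavelets. It covers every compactly supported probability measure in every dimension, with no doubling, self-similarity or slice condition. For identification, it says that data concentrated on a thin attractor favor the cascade, while data filling an open set work against it.

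Detecting absolute continuity by square roots of densities and by square functions is a classical idea [12]–[14]. The new ingredients are a second-order estimate for nonlinear functions of the residual and a wavelet estimate for smoothed densities of arbitrary measures (Lemmas 1 and 2).

All results concern the mean-square prediction error of the identifier fed with the ideal data $(x,\phi(x))$. The stability and optimality statements proved in [1] are unaffected.

### D. Notation

We write $m(f)=\int f\,dm$, and $m=m_a+m_s$ for the decomposition into absolutely continuous and singular parts. The norm and scalar product of $L^2(m)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, while $\|\cdot\|_2$ refers to Lebesgue measure. On $\mathbb R^n$, $|\cdot|$ is the maximum norm and $Q(x,t)=\{y:|y-x|\le t\}$. For a cube $B$, $tB$ is its concentric dilate. A set is *porous* if, for some $\delta>0$, every cube contains a cube $\delta$ times as large that misses the set. The pseudoinverse is denoted by $\dagger$. For a bounded sequence $y$ and $\mu\in(0,1)$, let

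$$\mathbb M_\mu[y](j)=(1-\mu)\sum_{k<j}\mu^{j-1-k}y(k),\qquad \operatorname{av}y=\limsup_{J\to\infty}\frac1J\sum_{j<J}y(j).$$

## II. The Cascade Identifier

### A. The Recursive Identifier

Fix a real, compactly supported biorthogonal wavelet system $(\varphi,\psi,\tilde\varphi,\tilde\psi)$ as in [15], with $\varphi$ Lipschitz and $\int\varphi=\int\tilde\varphi=1$. It is *orthogonal* if $\tilde\varphi=\varphi$, in which case $\tilde\psi=\psi$. Let $\Phi$ and $\Psi^h$, $1\le h<2^n$, be the associated tensor products.

We number the stages upwards and normalize the coarsest scale to one. Level $0$ consists of the functions $\Phi(\cdot-\mathbf k)$, and level $i\ge1$ of the functions $\Psi^h(2^{i-1}\cdot-\mathbf k)$, with $\mathbf k\in\mathbb Z^n$. We denote them by $\psi_\lambda$, $\lambda\in\Lambda_i$, and their positions $\mathbf k$ or $2^{1-i}\mathbf k$ by $x_\lambda$. The duals are normalized by $\int\psi_\lambda\tilde\psi_{\lambda'}dx=\delta_{\lambda\lambda'}$. Fix $L\ge2$ such that, with

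$$B_\lambda=Q(x_\lambda,L2^{-i}),$$

both $\psi_\lambda$ and $\tilde\psi_\lambda$ are supported in $\frac12B_\lambda$.

Let $x(j)$, $j\in\mathbb N$, be the samples of the state. If only some coordinates enter the regressors, $x$ and $n$ refer to those.

**Assumption 1.** *The samples are bounded, and there is a probability measure $m$ such that $\lim_{\mu\to1}\operatorname{av}|\mathbb M_\mu[f(x)]-m(f)|=0$ for every continuous $f$.*

*Remark 1.* This holds if the samples form an orbit of a continuous map and are equidistributed for an ergodic measure $m$. Indeed, $\operatorname{av}|\mathbb M_\mu[f(x)]-m(f)|^2$ is then the integral of $(1-\mu)^2/|1-\mu z|^2$ against the spectral measure of $f-m(f)$, which has no atom at $z=1$.

Stage $i$ uses the regressor $\sigma^i=\operatorname{col}(\psi_\lambda:\lambda\in\Lambda_i')$. The finite set $\Lambda_i'\subset\Lambda_i$ contains every $\lambda$ with $\|\psi_\lambda\|\ne0$. Starting from $\varepsilon_0(j)=\phi(x(j))$, the identifier computes

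$$\theta^i=\operatorname{sat}\Big(\big(R_i^0+\mathbb M_\mu[\sigma^i(x)\sigma^i(x)^\top+\Delta^i(x)]\big)^\dagger\,\mathbb M_\mu[\sigma^i(x)\varepsilon_i]\Big),\qquad \varepsilon_{i+1}=\varepsilon_i-(\theta^i)^\top\sigma^i(x). \tag{2}$$

Here $R_i^0\succeq0$, the function $\Delta^i\succeq0$ is continuous, and $\operatorname{sat}$ is a componentwise saturation at a level independent of $\mu$. For $\Delta^i=0$, this is the ideal steady state of [1, Sec. IV-B], with regularization matrices $R_i^0/(1-\mu)$. The term $\Delta^i$ is used only in Section IV-A.

### B. The Limit Cascade

Let $G_i=m(\sigma^i\sigma^{i\top})$ and $R_i=R_i^0+m(\Delta^i)$. For $f\in L^2(m)$, set $r_0=f$ and

$$b^i=m(r_i\sigma^i),\quad c^i=(G_i+R_i)^\dagger b^i,\quad q_i=(c^i)^\top\sigma^i,\quad r_{i+1}=r_i-q_i. \tag{3}$$

Thus $c^i$ minimizes $\|r_i-c^\top\sigma^i\|^2+c^\top R_ic$. We write $b_\lambda,c_\lambda$ for the entries of $b^i,c^i$. The map $A_i:r_i\mapsto q_i$ is self-adjoint on $L^2(m)$, with $0\le A_i\le I$. Put

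$$T_{k,N}=(I-A_{N-1})\cdots(I-A_k),$$

so that $r_N=T_{0,N}f$ and $\|r_N\|$ is nonincreasing.

**Proposition 1.** *Let Assumption 1 hold, let $f=\phi$, and suppose that $G_i+R_i\succ0$ for $i<N$. If the saturation level exceeds the magnitude of all entries of $c^0,\dots,c^{N-1}$, then $\lim_{\mu\to1}\operatorname{av}\varepsilon_N^2=\|r_N\|^2$.*

Proposition 1, proved in Appendix C, motivates the following definition.

**Definition 1.** *The cascade is* universal *for $m$ if $\|r_N\|\to0$ for every $f\in L^2(m)$.*

The operators $T_{0,N}$ are contractions, so it is equivalent to ask this for smooth $f$ only.

## III. Main Result

From now on $m$ is any compactly supported probability measure on $\mathbb R^n$. The next assumption is a scale-uniform analogue of the excitation condition [1, Assumption 4].

**Assumption 2.** *There exist $0<\underline a\le\bar a$ and positive weights $d_\lambda$ with*

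$$m(B_\lambda)\le d_\lambda\le m(2B_\lambda)+2^{-in},\qquad\lambda\in\Lambda_i',$$

*such that, with $D_i=\operatorname{diag}(d_\lambda)$, the nonzero eigenvalues of $H_i=D_i^{-1/2}(G_i+R_i)D_i^{-1/2}$ lie in $[\underline a,\bar a]$ for all $i$.*

Section IV-A shows how to enforce it without knowing $m$.

**Theorem 1.** *Under Assumption 2, the following hold.*

1. *For every $f\in L^2(m)$, $r_N$ converges in $L^2(m)$, and its limit vanishes $m_s$-almost everywhere.*
2. *If $f\in L^2(m)$ vanishes $m_s$-almost everywhere, then $\lim_{k\to\infty}\sup_{N>k}\|T_{k,N}f-f\|=0$.*
3. *If $m$ is singular, the cascade is universal. If all $R_i$ are positive definite, the converse holds as well.*
4. *If $\operatorname{supp}m$ is porous and $d_\lambda\le m(2B_\lambda)$ for all $\lambda$, there is $\alpha>0$ such that $\|r_N\|^2=O(2^{-\alpha N})$ for every Lipschitz $f$.*

Theorem 1 is proved in Appendix A. The mechanism is as follows. A fine wavelet sees the residual as almost constant, so it can act only through its mean with respect to $m$. Where $m$ has a density, these means are too small to have a lasting effect. A singular measure is uneven at enough scales to remove the whole residual, including the bias caused by regularization.

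The next theorem shows that removing the regularization does not restore universality.

**Theorem 2.** *Let the matrices $R_i\succeq0$ be arbitrary, and suppose that $m\ge c\,dx$ on an open ball $U$, for some $c>0$. If the cascade is universal, then the wavelet system is orthogonal and $m$ is a constant multiple of Lebesgue measure on $U$.*

Theorem 2 is proved in Appendix B. For the B-spline wavelets of [1], it excludes universality even for uniformly distributed data. By contrast, a single unregularized fit at an increasingly fine scale converges for every $m$.

## IV. On the Design of the Regularization

### A. Self-Tuned Regularization and Dissipative Plants

Choose Lipschitz functions with $1_{B_\lambda}\le\chi_\lambda\le1_{2B_\lambda}$ and any $\rho>0$. In (2), let

$$\Delta^i=\rho\operatorname{diag}(\chi_\lambda),\qquad R_i^0=\rho\,2^{-in}I. \tag{4}$$

Each coefficient is thus penalized according to the time spent near its wavelet, in the spirit of Marquardt's diagonal scaling [16]. With $d_\lambda=m(\chi_\lambda)+2^{-in}$ we have $R_i=\rho D_i$. The supports at one level have bounded overlap, so $G_i\preceq CD_i$ with $C$ independent of $i$. Hence **Assumption 2 holds for every $m$**, and the cascade is universal exactly when $m$ is singular.

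**Proposition 2.** *Let $\phi\in\mathcal C^1$. Suppose that a bounded solution of (1) is sampled periodically, and that the samples are equidistributed for an ergodic measure of the sampled flow. If $\partial\phi/\partial x_n$ has negative time average along the solution, then (2), (4), with saturation as in Proposition 1, satisfies*

$$\lim_{N\to\infty}\lim_{\mu\to1}\operatorname{av}\varepsilon_N^2=0.$$

The proof is in Appendix D. Nothing is assumed about the geometry of the attractor, which may be chaotic.

### B. Scalar Regularization

Suppose that $m(Q(x,t))$ is comparable to $t^s$ for $x\in\operatorname{supp}m$ and $t\le1$, and take $R_i=\rho2^{-is}I$ with $\rho>0$. Regressors that vanish in $L^2(m)$ can then be deleted without changing (3). For the others, $m(B_\lambda)$ is comparable to $2^{-is}$, so Assumption 2 holds with $d_\lambda=m(B_\lambda)$. For the time average on a periodic orbit with $n\ge2$, we have $s=1$, and Claim 4 gives geometric convergence.

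The wavelet example of [1] uses a fixed multiple of the identity with $L^2(dx)$-normalized regressors. In our normalization this has the form $R_i=\rho2^{-in}I$. On manifolds, this choice can be handled without Assumption 2.

**Proposition 3.** *Suppose that the support of $\tilde\varphi$ is longer than that of $\varphi$, and that $\operatorname{supp}m$ lies in a compact embedded $\mathcal C^1$ submanifold $S$ of dimension less than $n$. If $R_i=\rho2^{-in}I$ for $i\ge1$, with $\rho\ge0$, the cascade is universal. If $\rho=0$, then for all large $N$, $r_N$ equals the residual of the joint least-squares fit on all levels below $N$.*

The proof is in Appendix E.

## V. Example

The first simulation of [1, Sec. V-A] concerns

$$\dot x_1=x_2,\qquad\dot x_2=4x_1-x_1^3,\qquad x(0)=(-2.5,3).$$

It uses the system `bior3.5`, in which $\varphi$ is the quadratic B-spline. The supports of $\varphi$ and $\tilde\varphi$ have lengths $3$ and $11$. The orbit is the smooth closed curve $x_2^2=\frac{113}{32}+4x_1^2-\frac12x_1^4$. Suppose that its period and the sampling period are incommensurate, so that Assumption 1 holds with $m$ the time average.

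Since $\phi$ depends only on $x_1$, the regressors in [1] are functions of $x_1$. The occupation density of $x_1$ is proportional to $(\frac{113}{32}+4x_1^2-\frac12x_1^4)^{-1/2}$, which is unbounded at the turning points. Theorem 2 shows that some model is not learned from these data. The next result, proved in Appendix F, shows that the plant's own model is one of them.

**Proposition 4.** *Let $n=1$, let $\varphi$ be the quadratic B-spline, and let $R_i=\rho_iI$ with arbitrary $\rho_i\ge0$. Let $m=w\,dx$ on a bounded open interval $J$, where $w$ is smooth, positive and not a polynomial. Then $\inf_N\|r_N\|>0$ for every polynomial $f$ of degree three.*

Thus no number of stages and no scalar regularization removes the error. The floor may be small, so this is consistent with the three-stage simulations of [1].

Now use wavelets in both variables $(x_1,x_2)$. The data lie on a curve, and Proposition 3 gives $\|r_N\|\to0$. Ignoring the correct prior knowledge that $\phi$ is independent of $x_2$ removes the bias.

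## VI. Conclusions

For uniformly conditioned stages with positive definite regularization, the cascade is universal exactly on singular occupation measures. Without regularization, we proved failure in the setting of Theorem 2 and success in the setting of Proposition 3. We do not know whether the unregularized cascade is universal for every singular measure. Uniform error bounds, which would be needed to insert these results into [1, Theorem 1], also remain open.

## Appendix

The wavelet facts (W1)–(W4), the spaces $V_i,W_i$ and the projections $P_i$ are recalled in Appendix G.

### A. Proof of Theorem 1

In Steps 1–5, $f$ is Lipschitz. This suffices for Claim 1, because the $T_{0,N}$ are contractions. Constants $C$ are independent of $f$ and of the levels.

*Step 1: Energy and cancellation.* All minimizers at stage $i$ give the same $q_i\in L^2(m)$, so we may use $c^i=D_i^{-1/2}H_i^\dagger D_i^{-1/2}b^i$. Set $e_i^2=(c^i)^\top b^i=(c^i)^\top(G_i+R_i)c^i$. Expanding $\|r_i-q_i\|^2$ and using Assumption 2 gives

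$$\|q_i\|^2\le e_i^2\le\|r_i\|^2-\|r_{i+1}\|^2,\qquad \sum_{\Lambda_i'}d_\lambda c_\lambda^2\le\frac{e_i^2}{\underline a},\qquad \underline a\,e_i^2\le\sum_{\Lambda_i'}\frac{b_\lambda^2}{d_\lambda}\le\bar a\,e_i^2. \tag{5}$$

In particular, $\sum e_i^2\le\|f\|^2$. With $\gamma\in(0,\frac12]$ from (W4), define the square-summable sequences

$$\eta_i=2^{-i}\operatorname{Lip}f+\sum_{l\le i}2^{l-i}e_l,\qquad \bar\eta_i=2^{-\gamma i}\operatorname{Lip}f+\sum_{l\ge0}2^{-\gamma|i-l|}e_l .$$

They satisfy $e_i\le\eta_i\le\bar\eta_i$. Define also

$$o_\lambda(g)^2=\min_{t\in\mathbb R}\int_{2B_\lambda}|g-t|^2dm,\qquad [g]_i^2=\sum_{\lambda\in\Lambda_i}o_\lambda(g)^2,\qquad y_\lambda=\frac{|b_\lambda|}{\sqrt{d_\lambda}}+o_\lambda(r_i)\quad(\lambda\in\Lambda_i').$$

**Lemma 1.** *For $k\le i$ we have $[r_k]_i\le C\eta_i$, and hence $\sum_{\Lambda_i'}y_\lambda^2\le C\eta_i^2$. If $p:\mathbb R^2\to\mathbb R$ is Lipschitz and $p(0,\cdot)=0$, then for $g\in L^2(m)$ and $\lambda\in\Lambda_i'$,*

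$$\Big|\int p(r_i,g)\psi_\lambda\,dm\Big|\le C\operatorname{Lip}(p)\sqrt{d_\lambda}\,\big(y_\lambda+o_\lambda(g)\big). \tag{6}$$

*Proof.* By bounded overlap, the seminorm $[\cdot]_i$ satisfies $[g]_i\le C\|g\|$ and $[f]_i\le C2^{-i}\operatorname{Lip}f$. It therefore suffices to show that $[q_l]_i\le C2^{l-i}e_l$ for $l\le i$. For $i\le l+2$ this follows from (5).

For $i\ge l+3$, a cube $2B_\lambda$ of level $i$ that meets $\operatorname{supp}\psi_{\lambda'}$, $\lambda'\in\Lambda_l'$, is contained in $B_{\lambda'}$. The squared oscillation of $q_l$ on $2B_\lambda$ is thus at most $C4^{l-i}\sum_{\lambda':\,B_{\lambda'}\supset2B_\lambda}c_{\lambda'}^2$. Multiplying by $m(2B_\lambda)$ and summing yields

$$[q_l]_i^2\le C4^{l-i}\sum_{\lambda'}m(B_{\lambda'})c_{\lambda'}^2\le C4^{l-i}e_l^2.$$

For (6), let $\bar r,\bar g$ attain the minima defining $o_\lambda(r_i),o_\lambda(g)$. Write $p(\bar r,\bar g)=\kappa\bar r$ with $|\kappa|\le\operatorname{Lip}(p)$. Then

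$$|p(r_i,g)-\kappa r_i|\le\operatorname{Lip}(p)\big(2|r_i-\bar r|+|g-\bar g|\big).$$

Now use $m(r_i\psi_\lambda)=b_\lambda$, the Cauchy–Schwarz inequality, and $m(B_\lambda)\le d_\lambda$. ∎

*Step 2: Convergence.* Consider

$$\Gamma(r,g)=\frac{(r^3-g^3)^2}{(r^2+g^2)^2},\qquad\Gamma(0,0)=0.$$

This function is homogeneous of degree two and smooth off the origin, so its gradient is Lipschitz. Moreover,

$$\Gamma(g,g)=0,\qquad\Gamma(r,g)\ge\tfrac14(r-g)^2,\qquad\partial_r\Gamma(0,g)=0.$$

For $i\ge k$, Taylor's formula, (5) and Lemma 1 with $p=\partial_r\Gamma$ give

$$\int\big(\Gamma(r_{i+1},r_k)-\Gamma(r_i,r_k)\big)dm\le C\sum_{\Lambda_i'}|c_\lambda|\sqrt{d_\lambda}\big(y_\lambda+o_\lambda(r_k)\big)+Ce_i^2\le C\eta_i^2.$$

Summing, $\|r_N-r_k\|^2\le C\sum_{i\ge k}\eta_i^2$. Hence $r_N$ converges to some $r_\infty\in L^2(m)$.

*Step 3: Smoothed densities.* Let $h(x)=\prod_{k=1}^n(1-|x_k|)_+$ and $h_i=2^{in}h(2^i\cdot)$. For a finite, compactly supported measure $\nu\ge0$, define

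$$s_i=\sqrt{1+h_i*\nu},\qquad F_i(\nu)=\sup_{|z|\le2^{-i}}\|s_i(\cdot+z)-s_i\|_2,$$

$$t_\lambda(\nu)=\frac{\nu(\psi_\lambda)}{\sqrt{\nu(2B_\lambda)+2^{-ln}}}\quad(\lambda\in\Lambda_l),\qquad\tau_l(\nu)^2=\sum_{\lambda\in\Lambda_l}t_\lambda(\nu)^2.$$

Each $F_i$ is finite, and $\tau_l^2\le C\nu(\mathbb R^n)$. By the triangle inequality, a translation by $|z|\le K2^{-i}$ changes $s_i$ by at most $\lceil K\rceil F_i$ in $L^2(dx)$. The refinement equation of $h$ gives

$$s_i(x)^2=\sum_{\mathbf k\in\{-1,0,1\}^n}\pi_{\mathbf k}\,s_{i+1}(x+2^{-i-1}\mathbf k)^2,\qquad\pi_{\mathbf k}>0,\quad\sum\pi_{\mathbf k}=1. \tag{7}$$

Thus $s_i(x)$ lies between the extreme values of $s_{i+1}$ in (7), and

$$\|s_i-s_{i+1}\|_2\le CF_{i+1}. \tag{8}$$

**Lemma 2.** *For every such $\nu$, $F_i(\nu)\le C\sum_{l\ge0}2^{-\gamma|i-l|}\tau_l(\nu)$, with $C$ independent of $\nu$.*

*Proof.* Fix $|z|\le2^{-i}$ and write $\delta g=g(\cdot+z)-g$. By (W1), the expansion of $h_i(x-\cdot)$ converges uniformly. Hence

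$$\delta(s_i^2)=\sum_{l\ge0}\sum_{\lambda\in\Lambda_l}\nu(\psi_\lambda)\,\delta(h_i*\tilde\psi_\lambda).$$

Let $K=3L+2$ and $S_l(x)^2=1+2^{ln}\nu(Q(x,K2^{-l}))$. We claim that the sum over level $l$ is bounded in absolute value by $g_lS_{l\wedge i}$, where $l\wedge i=\min\{l,i\}$ and

$$\|g_l\|_2\le C2^{-2\gamma|i-l|}\tau_l. \tag{9}$$

For $l\le i$, each term that is nonzero at $x$ has $2B_\lambda\subset Q(x,K2^{-l})$. We can take $g_l=2^{-ln/2}\sum_\lambda|t_\lambda|\,|h_i*\delta\tilde\psi_\lambda|$, and (9) follows from (W4) and bounded overlap.

For $l>i$, the zero mean of $\tilde\psi_\lambda$ gives $|h_i*\tilde\psi_\lambda|\le C2^{in}2^{i-l}$. The terms that are nonzero at $x$ have $2B_\lambda\subset Q(x,K2^{-i})$. Over these indices, $\sum(\nu(2B_\lambda)+2^{-ln})\le C2^{-in}S_i(x)^2$. By Cauchy–Schwarz we can take

$$g_l(x)=C2^{i-l}2^{in/2}\Big(\sum_{|x_\lambda-x|\le K2^{-i}}t_\lambda^2\Big)^{1/2},$$

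which satisfies (9). This proves the claim.

The integer translates of $h$ sum to one. Therefore, for $l\le i$,

$$S_l\le\sum_{|\mathbf k|\le K+1}s_l(\cdot+2^{-l}\mathbf k)\le Cs_i+u_l,\qquad u_l=\sum_{|\mathbf k|\le K+1}|s_l(\cdot+2^{-l}\mathbf k)-s_i|.$$

By (8), $\|u_l\|_2\le C\sum_{k=l}^iF_k$. We have obtained

$$|\delta s_i|\max\{s_i,|\delta s_i|\}\le|\delta(s_i^2)|\le Cs_i\sum_lg_l+\sum_lg_lu_{l\wedge i}.$$

Distinguishing which term on the right is larger gives

$$|\delta s_i|^2\le C\Big(\sum_lg_l\Big)^2+2\sum_lg_lu_{l\wedge i}.$$

Put $\bar\tau_i=\sum_l2^{-\gamma|i-l|}\tau_l$ and $\bar F_i=\max_{k\le i}2^{-\gamma(i-k)}F_k$. Then $\|u_{l\wedge i}\|_2\le C2^{\gamma|i-l|}\bar F_i$. Integrating and using (9), we get

$$F_i^2\le C\bar\tau_i^2+C\bar\tau_i\bar F_i.$$

For $k\le i$ we have $2^{-\gamma(i-k)}\bar\tau_k\le\bar\tau_i$ and $2^{-\gamma(i-k)}\bar F_k\le\bar F_i$. Applying the last display at each $k\le i$ thus gives $\bar F_i^2\le C\bar\tau_i^2+C\bar\tau_i\bar F_i$. Hence $F_i\le\bar F_i\le C\bar\tau_i$. ∎

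*Step 4: The truncated energy measures.* Let $a_i=\tanh r_i$ and $\nu_i=a_i^2m$. We show that

$$F_i(\nu_i)\le C\bar\eta_i. \tag{10}$$

If $\lambda\in\Lambda_i\setminus\Lambda_i'$, then $t_\lambda(\nu_i)=0$. Fix $\lambda\in\Lambda_i'$, let $\bar r$ attain $o_\lambda(r_i)$, and set

$$\bar a_\lambda=\tanh\bar r,\qquad Z^2=\nu_i(2B_\lambda)+2^{-in}.$$

The norm of $a_i-\bar a_\lambda$ in $L^2(2B_\lambda,m)$ is at most $y_\lambda$. Since $|\bar a_\lambda|\le1$,

$$|\bar a_\lambda|\sqrt{d_\lambda}\le|\bar a_\lambda|\sqrt{m(2B_\lambda)}+2^{-in/2}\le2Z+y_\lambda. \tag{11}$$

Write $a_i^2=(a_i-\bar a_\lambda)a_i+\bar a_\lambda a_i$. Cauchy–Schwarz for the first term, and (6), (11) for the second, give

$$|\nu_i(\psi_\lambda)|\le Cy_\lambda(Z+y_\lambda).$$

Also $|\nu_i(\psi_\lambda)|\le CZ^2$. Using the first bound if $y_\lambda\le Z$ and the second otherwise, we get $|t_\lambda(\nu_i)|\le Cy_\lambda$. Thus $\tau_i(\nu_i)\le C\eta_i$.

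On $L^2(2B_\lambda,m)$, the map $a\mapsto t_\lambda(a^2m)$ has gradient of norm at most $3\sup|\psi_\lambda|$. Consequently,

$$\tau_l(\nu_i)\le\tau_l(\nu_l)+C\|r_i-r_l\|\le C\eta_l+C\sum_{k=\min\{i,l\}}^{\max\{i,l\}}e_k.$$

Inserting this into Lemma 2 and summing the geometric series proves (10).

*Step 5: The limit is absolutely continuous.* For $M\ge1$, let

$$E_i(\nu)=\|(s_i-M)_+\|_2^2,\qquad\zeta(s)=(1-M/s)_+ .$$

For $s,s'\ge1$ we have

$$(s'-M)_+^2\le(s-M)_+^2+\zeta(s)(s'^2-s^2)+(s'-s)^2,\qquad s\,|\zeta(s')-\zeta(s)|\le|s'-s|. \tag{12}$$

The first inequality follows from Taylor's formula and $s'^2-s^2\ge2s(s'-s)$. The second follows from $1-\zeta(s)=M/\max\{s,M\}$. The constants below are independent of $M$.

First change the scale. Apply (12) with $s=s_i(x)$ and $s'=s_{i+1}(x+2^{-i-1}\mathbf k)$, and average with the weights $\pi_{\mathbf k}$. The middle term cancels by (7). Integrating and using (8),

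$$E_{i+1}(\nu)\le E_i(\nu)+CF_{i+1}(\nu)^2. \tag{13}$$

Next change the measure. Let $s^2=1+h_i*\nu_i$ and $s'^2=1+h_i*\nu_{i+1}$. The triangle inequality in $L^2(h_i(x-\cdot)m)$ gives

$$(s'-s)^2\le h_i*\big((a_{i+1}-a_i)^2m\big),$$

so $\|s'-s\|_2\le e_i$. Put $g=h_i*\zeta(s)$, which takes values in $[0,1]$, and $p=(\tanh^2)'$. By (12) and Taylor's formula,

$$E_i(\nu_{i+1})-E_i(\nu_i)\le\int g\,(a_{i+1}^2-a_i^2)\,dm+e_i^2\le\Big|\int g\,p(r_i)q_i\,dm\Big|+Ce_i^2. \tag{14}$$

Let $\Omega_\lambda$ be the oscillation of $g$ on $B_\lambda$. We replace $g$ by $g(x_\lambda)$ in the term containing $\psi_\lambda$, and use (6) and $|p(r_i)|\le2|a_i|$. This gives

$$\Big|\int g\,p(r_i)q_i\,dm\Big|\le C\sum_{\Lambda_i'}|c_\lambda|\sqrt{d_\lambda}\Big(y_\lambda+\Omega_\lambda\sqrt{\nu_i(B_\lambda)}\Big). \tag{15}$$

For every $y\in2B_\lambda$, Jensen's inequality yields

$$\Omega_\lambda^2\le4\cdot2^{in}\int_{2B_\lambda}|\zeta(s(y'))-\zeta(s(y))|^2dy'.$$

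Moreover, $\nu_i(B_\lambda)\le\int_{2B_\lambda}s(y)^2dy$. Multiply by $s(y)^2$, integrate in $y$, and use (12):

$$\sum_\lambda\Omega_\lambda^2\nu_i(B_\lambda)\le C2^{in}\sum_\lambda\iint_{2B_\lambda\times2B_\lambda}|s(y')-s(y)|^2dy\,dy'\le CF_i(\nu_i)^2.$$

Together with (5), (10) and (13)–(15), this shows that

$$E_{i+1}(\nu_{i+1})\le E_i(\nu_i)+C(\bar\eta_i^2+\bar\eta_{i+1}^2).$$

Fix $k$ and choose $M$ so large that $E_k(\nu_k)=0$. Then $E_i(\nu_i)\le C\sum_{l\ge k}\bar\eta_l^2$ for all $i\ge k$.

By Step 2, $\nu_i\to\nu_\infty=\tanh^2(r_\infty)\,m$ in total variation. Hence $(h_i*\nu_i)\,dx\to\nu_\infty$ weakly. Since $s^2\le2M^2+2(s-M)_+^2$, every open set $O$ satisfies

$$\nu_\infty(O)\le2M^2\operatorname{vol}(O)+C\sum_{l\ge k}\bar\eta_l^2.$$

Cover a Lebesgue null set by open sets of vanishing volume, and then let $k\to\infty$. It follows that $\nu_\infty$ is absolutely continuous. Thus $r_\infty=0$ $m_s$-almost everywhere, which proves Claim 1.

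*Step 6: Claims 2 and 3.* For $0\le A\le I$, the row operator $\big((I-A)^{1/2},A^{1/2}\big)$ is a contraction. Hence

$$\|(I-A)v-Af\|^2\le\|v\|^2+\langle Af,f\rangle.$$

The vectors $v_i=T_{k,i}f-f$ satisfy $v_k=0$ and $v_{i+1}=(I-A_i)v_i-A_if$. By Assumption 2,

$$\|T_{k,N}f-f\|^2\le\sum_{i\ge k}\langle A_if,f\rangle\le\frac1{\underline a}\sum_{i\ge k}\sum_{\Lambda_i'}\frac{\langle f,\psi_\lambda\rangle^2}{d_\lambda}. \tag{16}$$

Let $w=dm_a/dx$, and fix a Lebesgue null set carrying $m_s$. Let $Y_K$ consist of the points outside this set for which $w(x)\le K$ and $m(Q(x,t))\ge t^n/K$ for all $t\in(0,1]$. By Lebesgue differentiation, $\bigcup_KY_K$ carries $m_a$. It therefore suffices to prove Claim 2 for bounded $f$ vanishing outside some $Y_K$.

For such $f$, $\langle f,\psi_\lambda\rangle\ne0$ implies that $\frac12B_\lambda$ meets $Y_K$, so $d_\lambda\ge2^{-in}/K$. By (W1), the full double series in (16) is at most $CK\|fw\|_2^2<\infty$. Its tails tend to zero, which proves Claim 2.

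The first part of Claim 3 follows from Claim 1. Suppose that all $R_i\succ0$. If $A_ir=r$, the corresponding coefficients satisfy $c^\top R_ic=\langle A_ir,r\rangle-\|A_ir\|^2=0$, so $r=0$. Since $A_i$ has finite rank, $I-A_i$ is invertible.

If $m_a\ne0$, Claim 2 provides $g\ne0$ and $k$ with $\|T_{k,N}g\|\ge\|g\|/2$ for all $N>k$. The residuals of $f=T_{0,k}^{-1}g$ then do not tend to zero.

*Step 7: Claim 4.* The boundedness of $\tanh$ entered Step 4 only in (11), and it is not needed there if $d_\lambda\le m(2B_\lambda)$. We may thus take $a_i=r_i$ and obtain $F_i(r_i^2m)\le C\bar\eta_i$.

Let $s^2=1+h_i*(r_i^2m)$. By porosity, there is $K$ such that each cube $Q$ of side $K2^{-i}$ contains a cube $Q'$ of side $2^{-i}$ on which $s=1$. Thus

$$\int_Q(s-1)^2dx=2^{in}\iint_{Q\times Q'}|s(x)-s(y)|^2dx\,dy.$$

Summing over a tiling gives $\|s-1\|_2\le C\bar\eta_i$. Since $s^2-1\le2(s-1)^2+1_{\{s>1\}}$,

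$$\|r_i\|^2=\int(s^2-1)\,dx\le C\bar\eta_i^2+\operatorname{vol}\big(\operatorname{supp}m+Q(0,1)\big).$$

Replacing $f$ by $tf$ and letting $t\to\infty$ removes the last term.

Hence $X_i=\|r_i\|^2$ is summable and, by (5) and Cauchy–Schwarz,

$$X_i\le C_f4^{-\gamma i}+C\sum_l2^{-\gamma|i-l|}(X_l-X_{l+1}),$$

where $C_f$ may depend on $f$. Multiply by $\beta_i=2^{\alpha\min\{i,N\}}$, with $0<\alpha\le\gamma/2$, and sum. Using $\beta_i\le2^{\alpha|i-l|}\beta_l$ and summation by parts,

$$\sum\beta_iX_i\le C_f+C\sum\beta_l(X_l-X_{l+1})\le C_f+CX_0+C(2^\alpha-1)\sum\beta_lX_l.$$

For small $\alpha$, the last term is absorbed on the left. Thus $2^{\alpha N}X_N$ is bounded. ∎

### B. Proof of Theorem 2

Let $\lambda\in\Lambda_i$ with $B_\lambda\subset U$. By biorthogonality,

$$\int r_N\tilde\psi_\lambda\,dx=\int f\tilde\psi_\lambda\,dx-c_\lambda,\qquad N>i. \tag{17}$$

Since $m\ge c\,dx$ on $U$, universality forces $c_\lambda=\int f\tilde\psi_\lambda\,dx$ for all $f$.

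By induction in (3), $c_\lambda$ is a linear combination of finitely many numbers $\langle f,\psi_{\lambda'}\rangle$ of levels at most $i$. Hence $c_\lambda=\langle f,v_\lambda\rangle$ for a continuous $v_\lambda\in V_i$ independent of $f$. It follows that

$$v_\lambda\,m=\tilde\psi_\lambda\,dx. \tag{18}$$

Let $\omega=1/(dm_a/dx)$ on $U$ and $\omega=0$ elsewhere. This function is bounded and positive almost everywhere on $U$. By (18), $v_\lambda=\omega\tilde\psi_\lambda$ almost everywhere on $U$.

Fix balls $U''\Subset U'\Subset U$. There is $i_0$ such that

$$\omega\tilde\psi_\lambda\in V_i\quad\text{whenever }\lambda\in\Lambda_i,\ i\ge i_0,\ B_\lambda\cap U'\ne\emptyset. \tag{19}$$

Indeed, by locality of $P_i$, within distance $C2^{-i}$ of $B_\lambda$ we have $P_i(\omega\tilde\psi_\lambda)=P_iv_\lambda=\omega\tilde\psi_\lambda$. Farther away, both $P_i(\omega\tilde\psi_\lambda)$ and $\omega\tilde\psi_\lambda$ vanish.

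*Orthogonality.* Take a Lebesgue point $x_0\in U'$ of $\omega$ with $\omega(x_0)>0$. Choose indices of a fixed type $h$ with $|x_\lambda-x_0|\le2^{1-i}$. Rescaling (19) gives $\omega(x_\lambda+2^{1-i}\cdot)\tilde\Psi^h\in V_1$. These functions converge in $L^2(dx)$ to $\omega(x_0)\tilde\Psi^h$. Thus every $\tilde\Psi^h$ lies in $V_1$, and (W2) gives $\tilde V_1\subset V_1$.

An element of $V_1$ orthogonal to $\tilde V_1$ is annihilated by $P_1$, and so is zero. Hence $\tilde V_1=V_1$, and $\tilde V_0=V_0$ by scaling.

Each of $\Phi,\tilde\Phi$ is therefore a finite combination of translates of the other. The two coefficient sequences are inverse under convolution, so each has only one nonzero entry. The coefficient of $\Phi$ in $\tilde\Phi$ is $\|\tilde\Phi\|_2^2\ne0$. Our normalization now gives $\tilde\Phi=\Phi$, and the system is orthogonal.

*Constant density.* Let $\lambda\in\Lambda_i$, with $i>i_0$ and $B_\lambda\subset U'$. For $\lambda'$ of level $l\in[i_0,i)$ we have $\int\omega\psi_\lambda\psi_{\lambda'}dx=0$, because either the supports are disjoint or $\omega\psi_{\lambda'}\in V_l$. Thus $g=P_{i-1}(\omega\psi_\lambda)$ belongs to $V_{i_0}$, and $\operatorname{Lip}g\le C2^{i_0}\sup|g|$.

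The support of $g$ has diameter at most $C2^{-i}$. Hence $g=0$ for all $i\ge i_1$, with $i_1$ large enough. Together with (19), this says that $\omega\psi_\lambda\in W_i$.

Now suppose $3B_\lambda\subset U'$. An element of $W_i$ supported in $B_\lambda$ is a finite combination of wavelets with $B_{\lambda'}\subset U'$. By induction, $\omega^p\psi_\lambda\in W_i$ for all $p\in\mathbb N$, and so $\int\omega^p\psi_\lambda\,dx=0$.

After enlarging $i_1$ independently of $p$, we obtain $\omega^p=P_{i_1}(\omega^p)$ almost everywhere on $U''$. Therefore $\omega$ has a continuous representative on $U''$ whose powers span a finite-dimensional space. It satisfies a polynomial equation, and hence is constant. Since $U''$ is arbitrary, $\omega$ is constant on $U$.

*No singular part.* By continuity, $v_\lambda$ is now a nonzero constant multiple of $\psi_\lambda$ throughout $U$. Thus (18) gives $\psi_\lambda m_s=0$ whenever $B_\lambda\subset U$. For Lipschitz $g$ supported in $U''$, uniform convergence of its expansion yields

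$$|m_s(g)|=|m_s(P_{i_1}g)|\le C_{i_1}\|g\|_2.$$

So $m_s$ is absolutely continuous on $U''$, and therefore vanishes there. ∎

### C. Proof of Proposition 1

Write $y\sim y'$ if both sequences are bounded uniformly in $j,\mu$ and $\operatorname{av}|y-y'|\to0$ as $\mu\to1$. The filter $\mathbb M_\mu$ preserves this relation, since $\operatorname{av}|\mathbb M_\mu[y]|\le\operatorname{av}|y|$.

Suppose that $\varepsilon_i\sim r_i(x)$, which holds for $i=0$. By Assumption 1, the matrix and the vector in (2) are equivalent to $G_i+R_i$ and $b^i$. The map $(G,b)\mapsto\operatorname{sat}(G^\dagger b)$ is bounded, and it is continuous at that point. Hence $\theta^i\sim c^i$ and $\varepsilon_{i+1}\sim r_{i+1}(x)$.

By induction, $\varepsilon_N^2\sim r_N(x)^2$. For bounded $y$, the Cesàro means of $\mathbb M_\mu[y]-y$ tend to zero. Assumption 1 therefore gives $\operatorname{av}r_N(x)^2=\|r_N\|^2$. ∎

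### D. Proof of Proposition 2

By Proposition 1 and Theorem 1, it suffices to show that $m$ is singular. This is the classical volume contraction argument. Let $\mathcal F$ be the sampled flow. Liouville's formula gives $m(\log\det D\mathcal F)<-c$ for some $c>0$. By the ergodic theorem, the compact sets

$$Y_k=\{x\in\operatorname{supp}m:\det D\mathcal F^j(x)\le e^{-cj}\text{ for all }j\ge k\}$$

satisfy $m(Y_k)\to1$. As $j\to\infty$, $\operatorname{vol}(\mathcal F^jY_k)\to0$, while $m(\mathcal F^jY_k)\ge m(Y_k)$ by invariance. Hence $m$ is singular. ∎

### E. Proof of Proposition 3

We start in one variable, with a dimension count of the kind used for wavelets on an interval [17]. Let $\ell<\tilde\ell$ be the two support lengths, and let the mask of $\tilde\varphi$ occupy $[p,p+\tilde\ell]$. Consider

$$u=\sum_{l=l_0}^{l_0+\tilde\ell-1}u_l\,\varphi(2\cdot-l).$$

The coefficient of $\varphi(\cdot-k)$ in $P_0u$ can be nonzero only if

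$$l_0-p-\tilde\ell\le2k\le l_0-p+\tilde\ell-1.$$

There are exactly $\tilde\ell$ such $k$. The resulting square linear map is injective. Indeed, if $P_0u=0$, then $u$ is a finite combination of translates of $\psi$. By (W3), a nonzero such combination spans at least $\tilde\ell+1$ indices $l$.

The map is therefore onto. Taking $l_0=p-\tilde\ell+1$ and $l_0=p+\tilde\ell$, we find $u^-,u^+\in V_1$ with $P_0u^\pm=\varphi$. The support of $u^-$ lies to the left of that of $u^+$, with a gap of at least $(\tilde\ell-\ell)/2$.

Each of the $2^n$ products $u^\pm(x_1)\cdots u^\pm(x_n)$ has projection $\Phi$. Given a hyperplane, choose the two opposite sign patterns determined by its normal. One of the two products is supported at Euclidean distance at least $(\tilde\ell-\ell)/4$ from the hyperplane.

Within cubes of side $C2^{-i}$, the manifold $S$ lies within $o(2^{-i})$ of a hyperplane, uniformly in the cube. For large $i$ and every $\mathbf k$, there is thus a rescaled product $u_{\mathbf k}\in V_i$ that vanishes on $S$ and satisfies $P_{i-1}u_{\mathbf k}=\Phi(2^{i-1}\cdot-\mathbf k)$.

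Let $v\in V_i$ have compact support, and write $P_{i-1}v=\sum\alpha_{\mathbf k}\Phi(2^{i-1}\cdot-\mathbf k)$. Then $v'=v-\sum\alpha_{\mathbf k}u_{\mathbf k}$ satisfies

$$v'\in W_i,\qquad v'=v\ \text{on }S,\qquad\|v'\|_2\le C\|v\|_2. \tag{20}$$

If $\rho=0$, (20) shows that $A_i$ is the orthogonal projection onto the image of $V_i$ in $L^2(m)$. Since $f-r_i\in V_i$, we get $r_{i+1}=f-A_if$. This is the residual of the joint fit, and it tends to zero by (W2).

If $\rho>0$, it suffices to consider continuous $f$ with compact support. The first part of (5) needs no assumption, and gives $\sum_i(c^i)^\top R_ic^i\le\|f\|^2$. By (W1), $r_i$ converges in $L^2(dx)$.

Let $v$ be the sum of those scaling-function terms of $P_ir_i$ whose supports meet $S$. Then $\|v\|_2$ is at most a constant times the $L^2(dx)$ norm of $r_i$ on a $C2^{-i}$-neighborhood of $S$. Since $S$ is Lebesgue null, $\|v\|_2\to0$. On $S$ we have $r_i-v'=f-P_if$. Using $v'$ as a competitor at stage $i$,

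$$\|r_{i+1}\|^2\le\|f-P_if\|^2+C\rho\|v\|_2^2\to0.\qquad∎$$

### F. Proof of Proposition 4

Suppose that $\|r_N\|\to0$. By (17), $c_\lambda=\int f\tilde\psi_\lambda\,dx$ whenever $B_\lambda\subset J$. The projections $P_i$ reproduce quadratics, so $\tilde\psi$ annihilates them. At each level $i\ge1$, these coefficients are therefore all equal.

Let $\lambda\in\Lambda_i$, $i\ge1$, with $3B_\lambda\subset J$. On $B_\lambda$,

$$r_{i+1}=\sum_{l>i}q_l=f-P_if=\kappa\,8^{-i}E(2^i\cdot),$$

where $\kappa\ne0$ is the leading coefficient of $f$ and $E=x^3-P_0(x^3)$. The function $E$ is $1$-periodic. It is a monic cubic between consecutive knots, so it is nonzero almost everywhere.

The normal equations give $m(r_{i+1}\psi_\lambda)=\rho_ic_\lambda$. With $\Xi(y)=E(2y)\psi(y)$, it follows that

$$\int\Xi(y)\,w(x_\lambda+2^{1-i}y)\,dy \tag{21}$$

has the same value for all these $\lambda\in\Lambda_i$.

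The function $\Xi$ is nonzero and compactly supported, so it has a first nonzero moment $M_p=\int y^p\,\Xi(y)\,dy$. By Taylor's formula, (21) equals

$$2^{(1-i)p}\big(M_pw^{(p)}(x_\lambda)/p!+o(1)\big),$$

uniformly on compact subsets of $J$. Letting $i\to\infty$ shows that $w^{(p)}$ is constant. Thus $w$ is a polynomial, a contradiction. Since $\|r_N\|$ is nonincreasing, its infimum is positive. ∎

### G. Basics of Wavelet Analysis

Let $W_i$ be the closed span of level $i$ in $L^2(dx)$, and let $V_i=W_0+\dots+W_i$. Tildes denote the dual objects. Facts (W1)–(W3) are standard for the systems of [15] and their tensor products.

**(W1)** The families $2^{in/2}\psi_\lambda$ and $2^{-in/2}\tilde\psi_\lambda$, with $\lambda\in\Lambda_i$ and $i\ge0$, are dual Riesz bases of $L^2(\mathbb R^n)$. Their members of level $i\ge1$ have zero integral. Hence a compactly supported Lipschitz function has coefficients $O(2^{-i})$ along the $\psi_\lambda$, and its expansion converges uniformly.

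**(W2)** The partial sum through level $i$ is

$$P_if=\sum_{\mathbf k}\Big(2^{in}\int f(y)\tilde\Phi(2^iy-\mathbf k)\,dy\Big)\Phi(2^i\cdot-\mathbf k).$$

Its value at $x$ depends only on $f$ in $Q(x,C2^{-i})$. For continuous $f$, it converges to $f$ locally uniformly. The space $\tilde V_1$ is also the closed span of the functions $\tilde\Psi^h(2^l\cdot-\mathbf k)$ with $l\le0$.

**(W3)** Let $\tilde\ell$ be the length of the smallest interval containing $\operatorname{supp}\tilde\varphi$. The extreme nonzero entries of the refinement mask of $\tilde\varphi$ are $\tilde\ell$ apart. The same holds for the coefficients of $\psi$ along the functions $\varphi(2\cdot-l)$.

**(W4)** There is $\gamma\in(0,\frac12]$ such that

$$\|\tilde\psi_\lambda(\cdot+z)-\tilde\psi_\lambda\|_2\le C2^{ln/2}(2^l|z|)^{2\gamma},\qquad\lambda\in\Lambda_l.$$

Fact (W4) is also known (cf. [18]), and we recall the argument. The autocorrelation $a$ of $\tilde\varphi$ is continuous, compactly supported and refinable. The vectors $(a(k+2^{-l}))_k$, $l\ge0$, thus form a convergent orbit of a fixed finite matrix. Such an orbit converges geometrically. Hence

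$$\|\tilde\varphi(\cdot+2^{-l})-\tilde\varphi\|_2^2=2\big(a(0)-a(2^{-l})\big)$$

decays geometrically. Binary expansion of $z$, tensor products and scaling give (W4).
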